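# De-randomizing Spinal Codes: The Cube Roots of the Primes Achieve Symmetric Capacity under Beam Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Spinal codes are rateless codes built by iterating a randomly chosen hash function. We show that the randomness can be removed altogether. The hash can be replaced by multiplication by the cube roots of the odd primes, taken modulo a power of two. The resulting code has no seed, no outer code and no component found by search.

Consider a memoryless channel whose inputs number a power of two and have distinct output distributions. At every rate of the code below the uniform-input mutual information, the usual beam decoder recovers all but a vanishing tail of a random message in polynomial time, with probability tending to one. On symmetric channels such as the BSC this holds for every message, and above the cutoff rate the beam width has the same exponent as for a fully random tree code. Large constellations bring the rate arbitrarily close to AWGN capacity.

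The proof replaces the random coding argument by a packing theorem of the kind studied in fractal geometry, together with the Subspace Theorem. Its constants are ineffective, but the encoder and decoder do not depend on them.

## 1 Introduction

A rateless code turns a message into an unending stream of symbols, and the receiver listens until it can decode. Shannon's random codebook does this at capacity but is intractable to decode. Spinal codes [2] obtain tractability from a sequential structure. A hash function absorbs the message a few bits at a time, and the decoder explores the resulting tree while keeping only its $B$ best candidates. Balakrishnan, Iannucci, Perry and Shah [1] analyzed this decoder with $B$ polynomial in the message length, and proposed the construction as a way to de-randomize Shannon's codebook.

Their hash function is still drawn at random, and their guarantee is an average over that draw. This paper asks whether one elementary function, written down in advance, can do the same job.

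It can. In the simplest case, read the message as an $n$-bit integer $M$, and send the bits of

$$M,\qquad \sqrt[3]{3}\,M,\qquad \sqrt[3]{5}\,M,\qquad \sqrt[3]{7}\,M,\qquad \sqrt[3]{11}\,M,\ \dots \pmod{2^n}.$$

Here $\sqrt[3]{p}$ is the unique residue whose cube is $p$. For example, $\sqrt[3]3\equiv123\pmod{256}$.

One cannot argue that these multipliers look random. To our knowledge it is not even known that a positive fraction of their digits are nonzero, so the code is not known to have linear distance. The proof has to work without any such information.

**Prior work.** Applebaum, David and Even [3] gave a deterministic capacity-achieving rateless code for the BSC, by constructing a short code in exponential time and concatenating it with an outer code. Other rateless schemes are assembled from fixed-rate codes [4, 5]. Among codes given by a closed formula, Reed–Muller codes achieve capacity [6, 7, 8], but those proofs concern optimal decoding. Recent explicit tree codes [9, 10] address worst-case distance. Sayir [11] proposed arithmetic coding as a deterministic tree code for noisy channels. The beam decoder is the classical $M$-algorithm [12], whose behavior on random codes is well understood [13, 14].

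The closest mathematics lies in fractal geometry. Hochman [15, 16] related the dimension of self-similar measures to entropy growth under convolution. Shmerkin [17] and Wu [18] proved Furstenberg's slicing conjecture, and Corso and Shmerkin [19] studied higher dimensions. Our Lemma 1 is a slicing bound of this type. It is 2-adic, holds in any codimension, and allows the digit weights to vary arbitrarily with position, which the coding application requires.

**Our results.** Let $R$ be the current rate and $E_0$ Gallager's function [20]. Let the message have $n$ blocks. Throughout, the channel is memoryless, its number of inputs is a power of two, and distinct inputs have distinct output distributions.

- On a symmetric channel, take any $\rho<1$ with $E_0(\rho)>\rho R$ and any $\alpha>0$. Beam width $n^{(1+\alpha)/\rho}$ recovers all but the last $n^\alpha$ blocks of every message, with probability tending to one (Theorem 1). On the BSC at gap $\varepsilon$ from capacity, decoding takes time $n^{O(1/\varepsilon)}$. The bound in [1] for a random hash is $n^{O(1/\varepsilon^3)}$.
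- Without symmetry, polynomial beam width suffices for a uniformly random message at every rate below the uniform-input mutual information. This covers the AWGN channel (Theorem 2).

In three respects these results are weaker than those of [1]. The spine has $O(n)$ bits rather than $O(\log n)$. The unprotected tail has length $n^\alpha$ rather than $O(\log n)$. And we cannot say how large $n$ must be.

**Method and proof technique.** Random coding bounds the number of plausible wrong paths by an average. We prove the same bound for our fixed code, up to a factor subexponential in the path length. That factor is harmless for wrong paths far from the true one, but too large for paths that differ from it in few places. Two further steps handle those. The Subspace Theorem shows that such paths can branch only at a few places, which are cheap to describe. Adding many random shifts of them then produces a dense family, to which the first bound applies.

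## 2 Overview of the Code

Fix a power of two $q\ge2$, the size of the channel input alphabet, and an integer $k\ge1$. Logarithms are to base 2 unless stated otherwise.

### 2.1 Encoder

**Multipliers.** Cubing permutes the odd residues modulo each power of two. So every odd prime has a unique cube root in the 2-adic integers $\mathbb Z_2$, and one modular exponentiation gives its first $n$ digits.

Let $\Theta$ be the matrix with $k$ columns and infinitely many rows whose first $k$ rows form the identity. Its remaining entries, row by row, are $\sqrt[3]3,\sqrt[3]5,\sqrt[3]7,\dots$.

**Spine.** The message consists of blocks $\bar m_0,\dots,\bar m_{n-1}\in\{0,\dots,q-1\}^k$. Put $s_{-1}=0$ and

$$s_t=h(s_{t-1},\bar m_t)=\lfloor s_{t-1}/q\rfloor+\Theta\bar m_t ,$$

where $\lfloor\cdot/q\rfloor$ deletes the lowest base-$q$ digit of each coordinate.

**Generating coded symbols.** Pass $\ell$ sends coordinate $\ell$ of $s_t\bmod q$, for $t=0,\dots,n-1$. Equivalently, with $M=\sum_t\bar m_tq^t$, it sends the $n$ lowest digits of $(\Theta M)_\ell$. After $L$ passes the rate is $R=(k/L)\log q$.

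### 2.2 Decoder

The symbols of step $t$ depend only on $\bar m_0,\dots,\bar m_t$, so the codewords form a tree. The decoder is that of [1]. At each depth it extends its candidates in all $q^k$ ways and keeps the $B$ most likely extensions. At depth $n$ it outputs the most likely survivor.

**Encoding and decoding complexity.** For fixed $q,k,L$, a spine update takes $O(n)$ bit operations. Encoding uses $n$ updates. Decoding uses $O(nB)$ updates, likelihood evaluations and comparisons.

## 3 Performance over the BSC and Other Symmetric Channels

**Model.** The channel is memoryless with inputs $0,\dots,q-1$ and output densities $W(y|a)$. Distinct inputs have distinct output distributions. Gallager's function is

$$E_0(\rho)=-\log\int\Big(\frac1q\sum_aW(y|a)^{1/(1+\rho)}\Big)^{1+\rho}dy .$$

The channel is *symmetric* if any input can be carried to any other by a relabeling of inputs and outputs that preserves $W$. Examples are the BSC, the erasure channel and the binary-input AWGN channel. The capacity is then $C=E_0'(0)$.

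**Theorem 1.** *Let the channel be as above and symmetric. Fix $L>k$ and $\rho\in(0,1)$ with $E_0(\rho)>\rho R$. For every $a>0$ there is a constant $K$ with the following property. For all $n,B,T\ge1$ and every message, after $L$ passes the decoder returns the first $n-T$ blocks correctly, except with probability at most*

$$K\,(nB^{-\rho}+T^{-a}).$$

The only randomness here is the channel noise. A suitable $\rho$ exists whenever $R<C$. Appending $n^\alpha$ zero blocks protects the whole message at a vanishing cost in rate.

On a fixed BSC some pass has $C-R=\Theta(1/k)$. There we may take $\rho=\Omega(1/k)$, so $B=n^{O(k)}$ gives error probability $o(n^{-2})$. Above the cutoff rate $E_0(1)$, the admissible $\rho$ fill the interval up to the positive root of $E_0(\rho)=\rho R$. That root is the exponent of random tree codes and of the classical converse bounds [13, 14].

**Proof plan.** We state a packing bound (§3.1), a version of it for sparse paths (§3.2), and an arithmetic restriction on where sparse paths can branch (§3.3). We then combine them with Gallager's bound (§3.4). Lemmas 1–3 are proved in the appendices.

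### 3.1 Counting paths

Let $d=L-k$ and $\Sigma=\{0,\dots,q-1\}^L$. A *string* of length $m$ is an element of $\Sigma^m$, with one entry per step. A *signed string* is a difference $c=x'-x$ of two strings. Its *weight* $|c|$ is the number of steps with $c_t\ne0$. For either kind of string put $[x]=\sum_tx_tq^t\in\mathbb Z^L$.

Let $\theta$ consist of rows $k+1,\dots,L$ of $\Theta$, and let

$$\pi=(-\theta\mid \mathrm{Id}):\mathbb Z_2^L\to\mathbb Z_2^d .$$

The *syndrome* of a string of length $m$ is $\pi[x]\bmod q^m$. Paths of the code tree are exactly the strings with syndrome zero.

A *detour* is a signed string with syndrome zero and $c_0\neq0$. If two strings have equal syndromes, their difference, read from its first nonzero step, is a detour.

**Lemma 1.** *Let $\mathcal F$ be a finite set of functions $f:\Sigma\to(0,1]$ with $\sum_af(a)\le q^d$. Then, uniformly in $s$ and in $f_0,\dots,f_{m-1}\in\mathcal F$,*

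$$\sum_{x\in\Sigma^m:\ \pi[x]\equiv s\ (\mathrm{mod}\ q^m)}\ \prod_tf_t(x_t)\le 2^{o(m)} .$$

The syndrome imposes $d$ digits of constraint per step, so this is the bound a random code would suggest. Since $q$ is an arbitrary power of two, this lemma and the next also apply in base $q^g$, with $g$ steps treated as one.

### 3.2 Counting sparse paths

The next lemma replaces the loss $2^{o(m)}$ by one proportional to the weight. It requires the branching positions to be prescribed.

**Lemma 2.** *Let $\mathcal F$ be a finite set of functions $(\mathbb Z/q)^L\to(0,1]$, each with sum at most $q^d/5^L$. Let $f_*\in\mathcal F$ satisfy $f_*(0)=1$. There is a constant $\kappa$ such that the following holds for all $\eta,\epsilon\in(0,1)$ and all large $m$ with $\epsilon m$ an integer.*

*Let $E\subseteq[0,m)$ and $f_t\in\mathcal F$, with $f_t=f_*$ for $t\notin E$. Fix $x\in\Sigma^m$, and let $\mathcal C$ be a set of signed strings $x'-x$ with a common syndrome. Suppose each is nonzero at every step of $E$, and any two first differ at a step of $E$. Then*

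$$\sum_{c\in\mathcal C}2^{-\eta|c|-\kappa|c|_{\rm end}}\prod_tf_t(c_t)\le1,$$

*where $|c|_{\rm end}$ is the weight of the last $\epsilon m$ steps.*

### 3.3 Where sparse paths can branch

**Lemma 3.** *For every $J$ and all large $m$, no detour of length $m$ is supported on $J$ intervals of total length at most $m/(2L)$.*

Fix powers of two $\Gamma\ge4L$ and $J\ge2$, and put $\zeta=4\log(\Gamma J)/J$. Let $g_0\ge\Gamma J$ be a large power of two.

Consider dyadic intervals of steps, relative to any fixed origin. For such an interval $I$, let $I^+$ be its union with the next interval of the same length. Call $I$ *crowded* for $c$ if $|I|\ge g_0$ and the support of $c$ meets more than $J$ of the dyadic subintervals of $I^+$ of length $|I|/(\Gamma J)$.

**Lemma 4.** *If $g_0$ is large enough, the following hold.*

*(a) A signed string of weight $D$ has at most $\zeta D$ crowded intervals.*

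*(b) Let $x,x',x''\in\Sigma^m$ have equal syndromes. Suppose $m\notin I^+$, $|I|\ge g_0$, and $I$ is crowded for neither $x'-x$ nor $x''-x$. Then $x'$ and $x''$ do not first differ in $I$.*

*(c) A detour of length $m$ and weight $D$ satisfies $\log m\le\zeta D+\log(2g_0)$.*

*Proof.* (a) Let $D_j$ count the dyadic intervals of length $2^j$ that meet the support. Then $D=D_0\ge D_1\ge\cdots$. Put $b=\log(\Gamma J)$. If $I$ is crowded, then $I$ or its successor contains at least $J/2+1$ occupied subintervals. So at most $4(D_{j-b}-D_j)/J$ intervals of length $2^j$ are crowded. The sum over $j$ telescopes to at most $4bD/J$.

(b) Otherwise, read $x''-x'$ from its first nonzero step to the end of $I^+$. This is a detour of length at least $|I|$. It is supported on $2J$ intervals of total length at most $2|I|/\Gamma$, contrary to Lemma 3.

(c) Apply (b) with $x''=x$. Every dyadic interval that contains step 0 and has length in $[g_0,m/2]$ is crowded. Now use (a). ∎

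### 3.4 Proof of Theorem 1

Suppose $x$ is sent and $y$ is received. On any set of symbols, define

$$\Lambda(x')=\big(W(y|x')/W(y|x)\big)^{1/(1+\rho)} .$$

For a single transmitted symbol $a$, put $e(a)=\mathbb E\big(\sum_{a'}\Lambda(a')\big)^\rho$. The average of $e(a)$ over $a$ is $q^\rho2^{-E_0(\rho)}$, and by symmetry $e$ is constant. So the hypothesis of the theorem reads

$$\frac1q\sum_ae(a)^L<q^{\rho d}.\tag{1}$$

Implied constants below depend only on the channel, $k$, $L$ and $\rho$.

**Proposition 5.** *There is $\eta>0$ such that, for all $m$, $D$ and $x\in\Sigma^m$,*

$$\mathbb E\Big(\sum_{x'}\Lambda(x')\Big)^\rho=O(2^{-\rho\eta D}),$$

*where the sum is over all $x'\in\Sigma^m$ for which $x'-x$ is a detour of weight $D$.*

*Proof.* **Constants.** By Hölder's inequality, $\mathbb E\Lambda(a')<1$ when $a'$ is not the transmitted symbol. Choose $\eta$ so small that all these means are at most $2^{-5\eta}$ and

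$$\mu:=2^{5\eta\rho}q^{-\rho d}\,\frac1q\sum_ae(a)^L<1 .$$

Then $\tilde\Lambda(x')=2^{5\eta|x'-x|}\Lambda(x')$ has mean at most 1 on any set of steps.

Put $\lambda=(2q)^{-L}/4$ and $K_0=2\cdot5^L$. Choose, in order:

- $\Gamma\ge 4L$ with $\lambda^{-1/\Gamma}\le5/4$;
- $J$ with $12\zeta\le\rho\eta$;
- $g_0$ large enough for Lemma 4, with $K_0\mu^{g_0}\le1$ and $(25/32)^{g_0}\le5^{-L}$;
- an integer $N$ with $\lambda^{-1/N}\le2^\eta$.

**Admissible functions.** Call $f:(\mathbb Z/q^g)^L\to(0,1]$ *admissible* if its sum is at most $q^{dg}/5^L$. Given $x$ on $g$ consecutive steps, we regard $f$ as a function of $x'$ through the bijection $x'\mapsto[x'-x]\bmod q^g$. Products of admissible functions on adjacent intervals are admissible. We use two kinds.

First, for $g\ge g_0$, let $\omega_g(v)$ be the maximum of $\min(1,\lambda^{|c|-g/\Gamma})$ over signed strings $c$ of length $g$ with $[c]\equiv v$. Its sum is at most

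$$\lambda^{-g/\Gamma}\big(1+(2q)^L\lambda\big)^g\le(25/16)^g ,$$

so it is admissible.

Second, for an interval $I$ of $g_0$ steps, put

$$S_I=q^{-dg_0}\sum_{x'\in\Sigma^I}\tilde\Lambda(x'),\qquad e_I=\mathbb E S_I^\rho,\qquad G_I=\frac{\min(1,S_I^{\rho-1})}{\max(1,K_0e_I)} .$$

The function $x'\mapsto\mathbb E[G_I\tilde\Lambda(x')]$ is at most 1 and has sum at most $q^{dg_0}/K_0$. It is therefore dominated by an admissible function $f_I$ that depends only on $x$ restricted to $I$. Also

$$\big(\mathbb E\,G_I^{-\rho/(1-\rho)}\big)^{1-\rho}\le(1+e_I)^{1-\rho}\max(1,K_0e_I)^\rho\le1+K_0e_I,\tag{2}$$

$$e_I\le\prod_{t\in I}\Big(2^{5\eta\rho}q^{-\rho d}\prod_{\ell\le L}e(x_{t\ell})\Big).\tag{3}$$

**Scales.** Define powers of two $g_0=g_1<g_2<\dots<g_{N+1}$ recursively. Given $g_i$, let $\mathcal F_i$ be the finite set of all products of the functions above, over all partitions of $g_i$ steps into dyadic intervals of length at least $g_0$ and all choices of $x$.

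Apply Lemma 2 in base $q^{g_i}$ to $\mathcal F_i$, with $f_*=\omega_{g_i}$, to obtain $\kappa_i$. Let $\epsilon_i$ be a power of $1/2$ with $\kappa_iN\epsilon_i\le\eta$. Take $g_{i+1}$ so large that the lemma applies with $\eta$, $\epsilon_i$ and length $g_{i+1}/g_i$.

**Classes.** To each $c=x'-x$ in the sum we attach three pieces of data.

*An origin $-\tau$, with $0\le\tau<g_{N+1}$.* Let $D^{(i)}$ be the weight of $c$ that falls in the last $\epsilon_i$ fraction of the dyadic intervals of length $g_{i+1}$. For uniform $\tau$, the mean of $\sum_{i\le N}D^{(i)}/\epsilon_i$ is $ND$. So we can choose $\tau$ with $D^{(i)}\le N\epsilon_iD$ for all $i$.

*A skeleton.* Call a dyadic interval $I$ of length at least $g_0$ *open* if it is crowded or $m\in I^+$, and *closed* otherwise. Start from the shortest dyadic interval that begins at $-\tau$ and has length at least $m+g_{N+1}$. Repeatedly halve open intervals longer than $g_0$.

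The leaves of the resulting tree are closed, or open of length $g_0$. Call an open leaf *free* if $c$ is not identically zero on it. The skeleton is this tree with its closed and free leaves marked.

By Lemma 4(a,c), the tree has at most $b=3\zeta D+O(1)$ open nodes. It is described by at most $3b+1$ bits.

*A level $i\le N$.* Choose $i$ so that the leaves of length strictly between $g_i$ and $g_{i+1}$ carry weight at most $D/N$.

There are $O(2^{9\zeta D})$ possible triples, and this list of possibilities does not depend on $x$. By Lemma 4(b), two members of one class first differ in a free leaf.

**One class.** Fix a class $\mathcal A$ of level $i$. Call the dyadic intervals of length $g_i$ *blocks*, and those of length $g_{i+1}$ *cells*. Call a cell *active* if it lies in $[0,m)$ and is not contained in a leaf.

Let $G$ be the product of the $G_I$ over the free leaves in active cells. Hölder's inequality and (2) give a tilted form of Gallager's bound, as in [21]:

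$$\mathbb E\Big(\sum_{\mathcal A}\Lambda\Big)^\rho\le\Big(2^{-5\eta D}\sum_{\mathcal A}\mathbb E[G\tilde\Lambda]\Big)^\rho\prod_I(1+K_0e_I).\tag{4}$$

Assign a member of $\mathcal F_i$ to each block in an active cell. A block containing a free leaf is a union of leaves. It gets the product of $f_I$ over its free leaves and $\omega_{|I|}$ over its other leaves. Every other block gets $\omega_{g_i}$.

On a leaf $I$ that is not free, $c$ has weight at most $|I|/\Gamma$. So each factor $\omega$ equals 1, unless its block lies in a leaf of length strictly between $g_i$ and $g_{i+1}$. The product of those exceptional factors is at least $\lambda^{D/N}$. Writing $f(x')$ for the product of all assigned functions, we get

$$\mathbb E[G\tilde\Lambda(x')]\le2^{\eta D}f(x').$$

Now sum $f$ over $\mathcal A$ one cell at a time, from the last cell to the first. Given a prefix, its continuations on the next cell have a common syndrome.

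- In an active cell, apply Lemma 2, with $E$ the set of blocks that contain free leaves.
- A cell inside a leaf has at most one continuation.
- At most two cells overhang the ends of $[0,m)$, and they contribute $O(1)$.

Hence $\sum_{\mathcal A}f=O(2^{\eta D+\kappa_iN\epsilon_iD})=O(2^{2\eta D})$. The right side of (4) is therefore

$$O(2^{-2\rho\eta D})\prod_I(1+K_0e_I).\tag{5}$$

**All classes.** Since $e$ is constant, (3) gives $e_I\le\mu^{g_0}$. So the product in (5) is at most $2^b$. The map $u\mapsto u^\rho$ is subadditive, and summing over classes gives $O(2^{(12\zeta-2\rho\eta)D})=O(2^{-\rho\eta D})$. ∎

**The decoder.** Fix a depth. Each wrong path of that depth differs from the true path by a detour, of some length $m$ and weight $D$. By Lemma 4(c), only $O(2^{\zeta D})$ lengths are possible for a given $D$. Summing Proposition 5 over $m$ and $D$ gives

$$\mathbb E\Big(\sum_{\text{wrong paths}}\Lambda\Big)^\rho\le\sum_DO(2^{-\rho\eta D/2})=O(1).\tag{6}$$

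The true path is pruned at this depth only if $B$ wrong paths have $\Lambda\ge1$. By Markov's inequality this has probability $O(B^{-\rho})$. So the true path reaches depth $n$ except with probability $O(nB^{-\rho})$.

If it does, the output has $\Lambda\ge1$. An error in the first $n-T$ blocks then requires a detour of length greater than $T$. Lemma 4(c) holds for arbitrarily large $J$, so this detour has weight at least $(2a/\rho\eta)\log T-O_a(1)$. The corresponding terms of (6) total $O_a(T^{-a})$. This proves Theorem 1. ∎

## 4 Performance over AWGN and Other Memoryless Channels

Without symmetry, some codewords may consist mostly of poor inputs, so we average over the message. Let $C_{\rm u}$ be the mutual information under uniform inputs.

**Theorem 2.** *Consider any memoryless channel with $q$ inputs that have distinct output distributions, and suppose $R<C_{\rm u}$. Then (1) holds for all small $\rho>0$. For each $\rho\in(0,1)$ satisfying (1), the bound of Theorem 1 holds for a uniformly random message.*

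*Proof.* By dominated convergence, as $\rho\to0$,

$$e(a)=1+\rho\,\mathbb E\Big[\ln\frac{\sum_{a'}W(y|a')}{W(y|a)}\Big]+o(\rho).$$

So the logarithm of the left side of (1) is $\rho L(\log q-C_{\rm u})+o(\rho)$. This gives the first claim.

Given (1), symmetry was used only to bound the product in (5). Every row of $\Theta$ has an odd entry. So for a uniform message, the symbols of any one pass are independent and uniform. Hölder's inequality across the $L$ passes gives, for every set $V$ of steps,

$$\mathbb E\prod_{t\in V}\prod_{\ell\le L}e(x_{t\ell})\le\Big(\frac1q\sum_ae(a)^L\Big)^{|V|}.$$

Expand the product in (5) and use (3). Its mean is at most $(1+K_0\mu^{g_0})^b\le2^b$. The list of classes does not depend on the message, so the rest of the proof is unchanged. ∎

**The AWGN channel.** As in [1], map the $q$ symbols to equiprobable quantiles of a Gaussian, scaled to average power $P$. As $q\to\infty$ these constellations converge weakly to the Gaussian. By lower semicontinuity of mutual information, $C_{\rm u}\to\frac12\log(1+\mathsf{SNR})$.

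So for a given SNR and gap $\varepsilon>0$, we can choose $q$ and then $k$ so that some pass has rate below $C_{\rm u}$ and within $\varepsilon$ of capacity. Theorem 2 gives polynomial-time decoding at that pass.

## 5 Conclusion

A spinal code needs no randomness to achieve symmetric capacity with a polynomial beam. The proof uses only three facts about the multipliers: they are algebraic integers, they are odd, and the minors of their matrix are linearly independent over the rationals. Arithmetic independence takes the place of the statistical independence in Shannon's argument.

We leave two questions open. One is whether the constants can be made effective. The other is whether the tail can be shortened to $O(\log n)$ blocks, which appears to require new information about the digits of algebraic numbers.

## References

[1] H. Balakrishnan, P. Iannucci, J. Perry, D. Shah. De-randomizing Shannon: the design and analysis of a capacity-achieving rateless code. arXiv:1206.0418, 2012.

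[2] J. Perry, H. Balakrishnan, D. Shah. Rateless spinal codes. HotNets, 2011.

[3] B. Applebaum, L. David, G. Even. Deterministic rateless codes for BSC. arXiv:1406.0157, 2014.

[4] U. Erez, M. Trott, G. Wornell. Rateless coding for Gaussian channels. IEEE Trans. Inf. Theory, 2012.

[5] B. Li, D. Tse, K. Chen, H. Shen. Capacity-achieving rateless polar codes. ISIT, 2016.

[6] S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu, R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. IEEE Trans. Inf. Theory, 2017.

[7] G. Reeves, H. Pfister. Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. IEEE Trans. Inf. Theory, 2024.

[8] E. Abbe, C. Sandon. A proof that Reed–Muller codes achieve Shannon capacity on symmetric channels. FOCS, 2023.

[9] S. Dittmer, R. Ostrovsky. Explicit O(1) tree code. arXiv:2611.35200, 2026.

[10] H. Wang. Explicit asymptotically good linear tree codes with efficient decoding. arXiv:2612.00857, 2026.

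[11] J. Sayir. Arithmetic coding for noisy channels. IEEE Information Theory Workshop, 1999.

[12] J. Anderson, S. Mohan. Sequential coding algorithms: a survey and cost analysis. IEEE Trans. Commun., 1984.

[13] I. Jacobs, E. Berlekamp. A lower bound to the distribution of computation for sequential decoding. IEEE Trans. Inf. Theory, 1967.

[14] K. Zigangirov, V. Kolesnik. List decoding of trellis codes. Probl. Control Inf. Theory, 1980.

[15] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. Ann. Math., 2014.

[16] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$. arXiv:1503.09043.

[17] P. Shmerkin. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. Ann. Math., 2019.

[18] M. Wu. A proof of Furstenberg's conjecture on the intersections of $\times p$- and $\times q$-invariant sets. Ann. Math., 2019.

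[19] E. Corso, P. Shmerkin. Dynamical self-similarity, $L^q$-dimensions and Furstenberg slicing in $\mathbb R^d$. Preprint, 2024.

[20] R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[21] T. Duman, M. Salehi. New performance bounds for turbo codes. IEEE Trans. Commun., 1998.

[22] A. Besicovitch. On the linear independence of fractional powers of integers. J. London Math. Soc., 1940.

[23] A. Rapaport. Proof of the exact overlaps conjecture for systems with algebraic contractions. Ann. Sci. Éc. Norm. Supér., 2022.

[24] H. P. Schlickewei. The $\mathfrak p$-adic Thue–Siegel–Roth–Schmidt theorem. Arch. Math., 1977.

[25] B. Adamczewski, Y. Bugeaud. On the complexity of algebraic numbers I. Ann. Math., 2007.

[26] H. Furstenberg. Intersections of Cantor sets and transversality of semigroups. In *Problems in Analysis*, Princeton, 1970.

[27] T. Tao. Sumset and inverse sumset theory for Shannon entropy. Combin. Probab. Comput., 2010.

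[28] M. Hochman, P. Shmerkin. Local entropy averages and projections of fractal measures. Ann. Math., 2012.

## A Arithmetic of the Multipliers and Proof of Lemma 3

**Lemma 6.** *There is an integer $A$ with the following property. If $m\ge1$ and $U$ is an $L\times d$ integer matrix of rank $d$, with entries at most $q^m$ in absolute value, then $\det(\pi U)\not\equiv0\pmod{q^{Am}}$. In particular, $\pi$ is injective on $\mathbb Q^L$.*

*Proof.* The real cube roots of $r$ distinct primes generate a field of degree $3^r$ [22]. So $\mathbb Q[y_1,\dots,y_r]/(y_i^3-p_i)$ is a field, and its map to $\mathbb Q_2$ is injective. Hence the squarefree monomials in the entries of $\theta$ are linearly independent over $\mathbb Q$.

Up to sign, the maximal minors of $\pi$ are the minors of $\theta$ of all orders, including the empty minor 1. Different minors involve different monomials. By the Cauchy–Binet formula, $\det(\pi U)$ is a nonzero algebraic integer in a fixed field, with conjugates of size $O(q^{dm})$. In $\mathbb Z_2$ it divides its norm, a nonzero rational integer of size $q^{O(m)}$. ∎

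The next lemma uses a determinant argument in the spirit of [23].

**Lemma 7.** *Let $\phi:\mathbb Z_2^d\to\mathbb Z_2^r$ be a linear surjection with $r\ge1$, and let $\epsilon\in(0,1)$. There is an integer $Q$ such that, for infinitely many $n$, no detour $c$ with length in $[\epsilon n,n]$ satisfies $\phi\pi[c]\equiv0\pmod{q^{Qn}}$.*

*Proof.* Put $b=\lceil(A+1)/\epsilon\rceil$ and $Q=Ab^d$. Given $n_0\ge1$, we show that one of $n_i=b^in_0$, for $1\le i\le d$, works. Otherwise, let $v_i$ be the value $[c]$ of an offending detour for $n_i$.

The $v_i$ are linearly independent. Indeed, suppose $v_1,\dots,v_i$ are independent and span $v_{i+1}$. Complete them with unit vectors to a matrix $U$ of rank $d$. Then

$$v_{i+1}=U(\pi U)^{-1}\pi v_{i+1}.$$

Here $\pi v_{i+1}\equiv0\pmod{q^{(A+1)n_i}}$, so Lemma 6 gives $v_{i+1}\equiv0\pmod q$. This is impossible for a detour.

Now take $U=(v_1,\dots,v_d)$. A row of $\phi$ has an odd entry and annihilates $\pi U$ modulo $q^{Qn_1}$. So $\det(\pi U)\equiv0\pmod{q^{An_d}}$, contrary to Lemma 6. ∎

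We use the following case of the $p$-adic Subspace Theorem [24]. Its application to the digits of algebraic numbers is well established [25].

**Subspace Theorem.** *Let $r\ge2$ and $\delta>0$. Let $\ell_1,\dots,\ell_r$ be independent linear forms in $r$ variables, with algebraic coefficients in $\mathbb Q_2$. The nonzero $z\in\mathbb Z^r$ with $\prod_i|z_i|\,|\ell_i(z)|_2\le\|z\|_\infty^{-\delta}$ lie in finitely many proper rational subspaces.*

*Proof of Lemma 3.* Suppose there are counterexamples $c$ with $m\to\infty$. Split each coordinate of $v=[c]$ into the contributions of the $J$ intervals, taken disjoint, and discard those that vanish. Along a subsequence, $v=Hz$ for a fixed rational matrix $H$, where

$$z\in(\mathbb Z\setminus\{0\})^r,\qquad\|z\|_\infty\le q^m,\qquad\prod_i|z_i|\,|z_i|_2\le q^{m/2}.$$

Among all such representations along all subsequences, choose one with $r$ least. Deleting a coordinate preserves the displayed conditions, since $|z_i||z_i|_2\ge1$. So $H$ has no zero column.

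Since $v\not\equiv0\pmod q$, we may assume that $|z_1|_2$ is bounded below. By Lemma 6, some row $\ell$ of $\pi H$ has a nonzero coefficient at $z_1$. Also $|\ell(z)|_2\le q^{-m}$, which is already a contradiction if $r=1$.

If $r\ge2$, use the forms $\ell,z_2,\dots,z_r$. The product in the Subspace Theorem is $O(q^{-m/2})\le\|z\|_\infty^{-1/3}$. So a fixed rational linear relation holds along a subsequence. Using it to eliminate a coordinate contradicts the minimality of $r$. ∎

## B Proof of Lemma 1

The argument follows Hochman's entropy growth strategy [15, 16]. It also uses Furstenberg's passage from a slice to a stationary process [26], resampling as in the entropic Balog–Szemerédi–Gowers lemma [27], and local entropy averages [28]. In this appendix, logarithms and entropies are to base $q$.

**Setup.** For a linear surjection $\phi:\mathbb Z_2^d\to\mathbb Z_2^r$, call $\phi\pi[x]\bmod q^w$ the $\phi$-syndrome of $x\in\Sigma^w$. Write $f(x)=\prod_tf_t(x_t)$. Let $\Psi_w(\phi)$ be the maximum of $\log\sum_xf(x)$, where $x$ ranges over the strings with a given $\phi$-syndrome, and the maximum is over that syndrome and the $f_t\in\mathcal F$.

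The $\phi$-syndrome of a string, together with a prefix, determines the $\phi$-syndrome of the remainder. So $\Psi_w$ is subadditive, and $\beta(\phi)=\lim\Psi_w/w=\inf\Psi_w/w$ exists. By Gibbs' inequality, every random $Y\in\Sigma^w$ satisfies

$$H(\phi\pi[Y]\bmod q^w)\ge H(Y)+\mathbb E\log f(Y)-\Psi_w(\phi).\tag{7}$$

We prove $\beta(\phi)\le d-r$ by induction on $r$. The case $r=d$ is the lemma, and the case $r=0$ is its hypothesis.

Let $r\ge1$. The surjections of rank $r-1$ form a compact set, and each $\Psi_w$ is locally constant. So the induction hypothesis and subadditivity give

$$\Psi_w(\phi')\le(d-r+1)w+o(w),\quad\text{uniformly over }\phi'\text{ of rank }r-1.\tag{8}$$

Suppose that $\beta=\beta(\phi)=d-r+\epsilon$ with $\epsilon>0$.

**A stationary process.** For each $m$, take functions $f_t$ and a syndrome that attain $\Psi_m$. Let $Y$ be distributed in proportion to $f$ on the strings with that $\phi$-syndrome. Then $H(Y)+\mathbb E\log f(Y)\ge\beta m$.

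View $(f_t,Y_t)$ from a uniformly random origin and pass to a subsequential limit. This gives a stationary process $(F_t,X_t)_{t\in\mathbb Z}$. Let $S^{(w)}$ be the $\phi$-syndrome of $X_{[0,w)}$, and put

$$\chi=\mathbb E\log F_0(X_0)\le0,\qquad h=\lim\tfrac1wH(X_{[0,w)}\mid F_{[0,w)}),$$

$$\gamma=\lim\tfrac1wH(X_{[0,w)}\mid S^{(w)},F_{[0,w)}).$$

Both limits exist by subadditivity. Hence $\sigma=h-\gamma$ is the limit of $\frac1wH(S^{(w)}\mid F_{[0,w)})$.

For fixed $w$, the chain rule gives

$$H(Y)\le\frac1w\sum_{t\le m-w}H(Y_{[t,t+w)}\mid Y_{[0,t)})+O(w).$$

The prefix $Y_{[0,t)}$ determines the $\phi$-syndrome of the window, and $t$ determines its functions. Conditioning on these alone can only increase the entropy. In the limit we obtain $\gamma+\chi\ge\beta$. Thus

$$\gamma\ge\beta,\qquad h+\chi\ge\sigma+\beta.\tag{9}$$

**The carry has positive entropy.** Apply Lemma 7 with $\epsilon/(2L)$. Let $n\to\infty$ along the sequence it provides, and put $N=Qn$. Write

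$$U=X_{[-n,0)},\qquad X=X_{[0,N)},\qquad F=F_{[-n,N)},\qquad S=S^{(N)}.$$

Treat $U$ as a string of length $n$, and write

$$\phi\pi[U]\equiv T+q^nP\pmod{q^{n+N}},$$

with $T\in[0,q^n)^r$ and $P$ taken modulo $q^N$. The $\phi$-syndrome of the concatenation $UX$ is equivalent to the pair $(T,P+S)$. Put $\Omega=(F,T)$.

Because the entropy rate exists, the process on $[-n,0)$ has mutual information $o(n)$ with the process on $[0,N)$. So, up to $o(n)$,

$$H(X|\Omega)=hN,\qquad H(U|\Omega)=\gamma n,$$

$$H(S|\Omega)=H(S|\Omega,P)=H(P+S|\Omega)=\sigma N.$$

The last value comes from subtracting $H(T|F)=\sigma n$ from $H(T,P+S|F)=\sigma(n+N)$. It follows that

$$I(P;S\mid\Omega)=o(n),\qquad I(P;P+S\mid\Omega)=o(n).\tag{10}$$

Given $T$, the full syndrome of $U$ takes at most $q^{(d-r)n}$ values. By Lemma 7, two strings that share this syndrome and $P$ can differ only in their last $\epsilon n/(2L)$ steps. So $H(U|\Omega,P)\le(d-r+\epsilon/2)n$. With (9), this gives

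$$H(P|\Omega)\ge\epsilon n/2-o(n).\tag{11}$$

**Adding many carries.** Fix $w$ and an even integer $K$, and work conditionally on $\Omega$. Put $S_0=S$, and for $i=1,\dots,K$ proceed as follows, using fresh randomness.

- For odd $i$, draw $P_i$ from the law of $P$ given $S=S_{i-1}$, and put $S_i=S_{i-1}+P_i$.
- For even $i$, draw $P_i$ from the law of $P$ given $P+S=S_{i-1}$, and put $S_i=S_{i-1}-P_i$.

Each $P_i$ has the law of $P$, and $S_K=S+\sum_i\pm P_i$ has the law of $S$. By (10), $I(P_i;X,P_1,\dots,P_{i-1}\mid\Omega)=o(n)$.

Let $\mathcal G_t$ consist of $\Omega$ and the first $t$ digits of each of $X,P_1,\dots,P_K$. Given $\mathcal G_t$, take independent variables $Y,Z_1,\dots,Z_K$ as follows. The variable $Y$ has the law of $X_{[t,t+w)}$ given $\Omega$ and $X_{[0,t)}$. The variable $Z_i$ has the law of $\lfloor P_i/q^t\rfloor\bmod q^w$ given $\Omega$ and $P_i\bmod q^t$.

Let $\Delta_t$ be the sum of the entropies of the $K+1$ prefixes of length $t$, minus their joint entropy, all given $\Omega$. The true joint law of the next $w$ digits, given $\mathcal G_t$, has expected divergence $\Delta_{t+w}-\Delta_t$ from the law of $(Y,Z_1,\dots,Z_K)$. The sequence $\Delta_t$ is nondecreasing and $\Delta_N=o(n)$. So for uniform $t\in[0,N-w]$, this divergence has mean $o(1)$.

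The chain rule gives

$$H(S_K|\Omega)\ge\frac1w\sum_{t\le N-w}H(S_K\bmod q^{t+w}\mid\mathcal G_t).$$

Now use Pinsker's inequality and the continuity of entropy on a fixed finite set. With $\mathcal H$ the entropy of $\phi\pi[Y]+\sum_i\pm Z_i\bmod q^w$, we obtain

$$\sigma w\ge\mathbb E\,\mathcal H-o(1).\tag{12}$$

The expectation is over $t$ and $\mathcal G_t$.

**Entropy growth.** Put $\mathcal E=H(Y)+\mathbb E_Y\log F_{[t,t+w)}(Y)$. Its mean is $(h+\chi)w+o(1)$, which by (9) is at least $(\sigma+\beta)w-o(1)$. Adding independent variables cannot reduce entropy, so (7) always gives

$$\mathcal H\ge\mathcal E-\beta w-o(w).\tag{13}$$

Put $a=\epsilon/(6Qd)$, and call $i$ *live* if $H(Z_i\bmod q)\ge a$. This entropy is at most $d$, and by (11) its mean is at least $3ad-o(1)$. So each $i$ is live with probability at least $a$. With probability at least $a/2$, at least $aK/2$ indices are live. Consider this event.

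A live $Z_i$ takes two values that are incongruent modulo $q$, each with probability bounded below in terms of $a$ and $w$. At least $aK/(2q^{rw})$ live indices share the same difference $u$ between their two values. So the law of $\sum_i\pm Z_i$ is a mixture of translates of $\mathrm{Binomial}(j,\frac12)\cdot u$, where $j\to\infty$ in probability as $K\to\infty$.

For $K$ large in terms of $a$ and $w$, this law is therefore as close as we wish to one invariant under the group generated by $u$. That group has at least $q^{w-1}$ elements. Let $\psi:\mathbb Z_2^r\to\mathbb Z_2^{r-1}$ be a surjection that kills a lift of $u$. By (7) and (8),

$$\mathcal H\ge w-2+H(\psi\phi\pi[Y]\bmod q^w)\ge\mathcal E-\beta w+\epsilon w-o(w).\tag{14}$$

Insert (13) and (14) into (12), and let $n\to\infty$. This gives $\sigma w\ge\sigma w+a\epsilon w/2-o(w)$. Since $a$ does not depend on $w$, this is false for large $w$. ∎

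## C Proof of Lemma 2

Let $c$ be any random element of $\mathcal C$. Put

$$\varphi_t=H(c_t\mid c_{[0,t)})+\mathbb E\log f_t(c_t),\qquad D=\mathbb E|c| .$$

By the Gibbs variational principle, it suffices to show

$$\sum_t\varphi_t\le\eta D+\kappa\,\mathbb E|c|_{\rm end}.\tag{15}$$

Let $\kappa=L\log q+\max|\log f|$, with the maximum over all values of all $f\in\mathcal F$. The entropy term vanishes outside $E$, and $c_t\ne0$ on $E$. So $|\varphi_t|\le\kappa\,\mathbb P(c_t\ne0)$. We may assume $D>0$.

**Superposition.** Put $\delta=\eta\epsilon/(16\kappa)$ and $K=\max(1,\lfloor\delta m/D\rfloor)$. Then $KD\ge\delta m/2$ and $(K-1)D\le\delta m$.

Take $K$ independent copies of $c$. Delay copy $i$ by an independent uniform integer $\tau_i\in[0,\epsilon m)$, filling in with zeros, and call the result $c^i$. Write

$$\sum_i[c^i]\equiv\sum_{t<m}b_tq^t\pmod{q^m},\qquad b_t\in\{-q/2,\dots,q/2-1\}^L.$$

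Given the delays, the syndrome of $b$ is fixed. Moreover,

$$b_t\equiv\sum_ic^i_t+r_t\pmod q,\qquad r_t=\sum_{u<t}\Big(\sum_ic^i_u-b_u\Big)q^{u-t}\in\mathbb Z^L .$$

**Collisions are rare.** Let $a_{it}=1$ if $c^i_t\neq0$, and $a_{it}=\|\sum_{u<t}c^i_uq^{u-t}\|_\infty$ otherwise. This norm is always less than 1, so $\|r_t\|_\infty<1+\sum_ia_{it}$.

Each nonzero step contributes at most 2 to $\sum_ta_{it}$. Hence $\sum_t\mathbb Ea_{it}\le2D$. Averaging over the delay also gives $\mathbb Ea_{it}\le2D/(\epsilon m)$. With $N_t=\sum_{i\ne j}a_{it}a_{jt}$, independence gives

$$\sum_t\mathbb EN_t\le4KD\delta/\epsilon .$$

If $N_t<2$, then $\sum_ia_{it}<2$. In that case at most one $c^i_t$ is nonzero, and $\|r_t\|_\infty\le2$.

**Applying Lemma 1.** For $f\in\mathcal F$ put $\bar f(v)=\max_{\|r\|_\infty\le2}f(v+r)$. These functions have sum at most $q^d$.

Given the delays, let $g_t=\bar f_{t-\tau_i}$ for the least $i$ with $t-\tau_i\in E$, and $g_t=\bar f_*$ if there is no such $i$. Treating the cases $N_t<2$ and $N_t\ge2$ separately, we get

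$$\log g_t(b_t)\ge\sum_{i:\,\tau_i\le t}\log f_{t-\tau_i}(c^i_t)-\kappa N_t .$$

Next condition on the delays and on all copies before step $t$. This determines $r_t$ and $b_{[0,t)}$, and leaves the $c^i_t$ independent. Each $c^i_t$ is determined by its residue modulo $q$. So the conditional entropy of $b_t$ is at least the largest conditional entropy of a $c^i_t$.

Only copies with $t-\tau_i\in E$ have positive conditional entropy. The largest of these entropies therefore falls short of their sum by at most $\kappa N_t$.

Lemma 1 applies to $b$ after adding $q/2$ to every digit. With Gibbs' inequality, it gives

$$o(m)\ge H(b\mid\tau)+\sum_t\mathbb E\log g_t(b_t)\ge K\sum_t\mathbb P(\tau_1<m-t)\,\varphi_t-8\kappa KD\delta/\epsilon .$$

The probability here equals 1 outside the last $\epsilon m$ steps. Divide by $K$ and use $1/K\le2D/(\delta m)$:

$$\sum_t\varphi_t\le\kappa\,\mathbb E|c|_{\rm end}+\eta D/2+o(1)\,D .$$

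The term $o(1)$ depends only on $\mathcal F$, $\delta$ and $m$. So (15) holds for all large $m$. ∎
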